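# Sharp limits of eigengap tuning for kernel principal component analysis in high-dimension, low-sample-size settings

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62H25; secondary 62H30, 60B20

*Keywords:* Eigengap; HDLSS; PC score; Phase transition; Radial basis function kernel

## Abstract

This paper determines how far kernel principal component analysis (KPCA) can go in two-class clustering when the kernel is tuned by maximizing the first eigengap, as proposed by Nakayama, Yata and Aoshima. We treat classes that differ mainly in total variance, so that the linear PCA fails. For spherical Gaussian classes in dimension $d$, with a common mean and fixed sizes $n_1\ge2$ and $n_2\ge3$, the Gaussian kernel can detect any trace difference $\Delta_\Sigma\gg d^{1/2}$. We prove that the tuned first PC instead has a sharp threshold at
$$\Delta_\Sigma=4\log\Big(\frac{n_1+1}{n_1-1}\Big)\frac{d}{\log d},$$
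where the first class has unit variance and the second a larger one. Searching over all normalized radial kernels that are positive definite in every dimension does not lower it. We extend the threshold to general populations under regularity conditions. For spherical Gaussian classes with a common mean and comparable sizes totalling $n=d^a$, the critical order is $d/(n\log d)$ for $0<a<1/3$, with a sharp constant for $a<3/13$. It is $d^{3/4}n^{-1/4}$ for $1/3<a<1$, with an explicit limiting accuracy.

## 1. Introduction

High-dimension, low-sample-size (HDLSS) data can be clustered through differences in location or in spread. Yata and Aoshima [16] proved the consistency of linear PC scores when location dominates. Sarkar and Ghosh [14] gave a distance-based method that also uses spread. Nakayama et al. [12] showed that the KPCA with the Gaussian kernel can succeed where the linear PCA (LPCA) fails, provided that its scale parameter $\gamma$ is suitable. They proposed to choose $\gamma$ by maximizing the gap between the first two eigenvalues, and supported this choice numerically. Related eigengap criteria appear in Azran and Ghahramani [1] and Lindenbaum et al. [10].

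When the sample size and $\gamma$ are proportional to the dimension, El Karoui [7] linearized kernel matrices, and Couillet and Benaych-Georges [5] identified the low-rank term that carries differences in spread. Recent sufficient conditions for kernel spectral clustering are given by Lin et al. [9] and Zhang et al. [17]. To our knowledge, no threshold has been obtained for a kernel selected by its eigengap. We obtain such thresholds here, and they exceed the information limit by a power of the dimension.

Consider two $d$-variate populations $\Pi_1$ and $\Pi_2$ with means $\mu_i$ and covariance matrices $\Sigma_i$. Write $\tau_i=\mathrm{tr}(\Sigma_i)$. We assume that $\tau_1<\tau_2$ and that both are of exact order $d$. Put
$$\Delta_\mu=\|\mu_1-\mu_2\|^2,\qquad \Delta_\Sigma=\tau_2-\tau_1,\qquad \rho=\mathrm{tr}(\Sigma_2^2)^{1/2},\qquad d_*=\tau_2^2/\rho^2 .$$
The columns of $X=(x_1,\dots,x_n)$ are independent. The first $n_1\ge2$ come from $\Pi_1$ and the other $n_2\ge3$ from $\Pi_2$. Let $\eta_i=n_i/n$.

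We allow the kernels $f(\|x_j-x_{j'}\|^2)$ with $f$ in
$$\mathcal F=\Big\{f(z)=\int e^{-z/\gamma}\,\nu(d\gamma):\ \nu\text{ is a probability measure on }(0,\infty]\Big\}.$$
By Schoenberg [15], these are all the continuous radial kernels with $f(0)=1$ that are positive definite in every dimension. A point mass at $\gamma$ gives the Gaussian kernel, and we then write $\gamma$ in place of $f$.

Let $K(f)$ be the gram matrix, $P=I_n-n^{-1}1_n1_n^\top$ and $K_0(f)=PK(f)P$. We regard $K_0(f)$ as an operator on $1_n^\perp$, with eigenvalues $\hat\lambda_1(f)\ge\dots\ge\hat\lambda_{n-1}(f)$ and unit eigenvectors $\hat u_i(f)$. The $i$th PC scores are the entries of $\sqrt n\,\hat u_i(f)$. Define
$$\mathrm{gap}(f)=\hat\lambda_1(f)-\hat\lambda_2(f),\qquad q(f)=\{r^\top\hat u_1(f)\}^2,\qquad r=\frac{(n_21_{n_1}^\top,-n_11_{n_2}^\top)^\top}{\sqrt{nn_1n_2}}.$$
The consistency studied in [12] is $q=1+o_P(1)$. For fixed $n$, the signs of the first PC scores give the true partition when $q$ is close to one, and they cannot do so when $q<\min_jr_j^2$.

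Throughout, $\hat f\in\mathcal F$ is any data-dependent kernel with
$$\mathrm{gap}(\hat f)\ge\{1-o_P(1)\}\sup_{\gamma>0}\mathrm{gap}(\gamma).\tag{1}$$
This covers the rule of [12] with all $\gamma>0$ as candidates, and maximization over any larger subfamily of $\mathcal F$. The finite grid used in [12] is treated in Corollary 1.

Section 2 describes two competing eigengaps. Section 3 bounds the eigengap of every informative kernel. Section 4 gives the threshold, the success probability near it, and a scale that avoids the loss. In these sections $d\to\infty$ with $n$ fixed, except where stated. Section 5 lets $n$ grow. Appendix A contains the deterministic framework and Appendix B the remaining proofs.

## 2. Motivations: two competing eigengaps

### 2.1. The eigengap made by the classes

Let $W_i$ be the space of vectors that are supported on class $i$ and sum to zero. Then $1_n^\perp=\mathrm{span}(r)\oplus W_1\oplus W_2$. Let $\widetilde K_0(\gamma)$ be $K_0(\gamma)$ with each squared distance replaced by its expectation, and let $\kappa_i=e^{-\tau_i/\gamma}$.

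By Eq. (12) of [12], $\widetilde K_0(\gamma)$ has eigenvalue $1-\kappa_i^2$ on $W_i$ and eigenvalue $1-\kappa_2^2+g(\gamma)$ on $r$. Here, with $\theta=\Delta_\mu/\Delta_\Sigma$,
$$g(\gamma)=\eta_2\kappa_1^2\,h(\Delta_\Sigma/\gamma),\qquad h(x)=n_1-1+(n_1+1)e^{-2x}-2n_1e^{-(1+\theta)x}.\tag{2}$$
Suppose that $n_1\theta<1$. We have $h(0)=0$, $h(\infty)>0$ and
$$h'(x)=2e^{-2x}\{n_1(1+\theta)e^{(1-\theta)x}-n_1-1\},$$
which is first negative and then positive. Hence $h$ has a unique positive zero $L=L(n_1,\theta)$, and $h'(0)<0<h'(L)$. When $\theta=0$,
$$L=\log\frac{n_1+1}{n_1-1},\qquad h(x)=(n_1-1)(1-e^{-x})(1-e^{L-x}).\tag{3}$$
Since $h$ increases with $\theta$, we always have $L\le\log3$. Put
$$\gamma_c=\Delta_\Sigma/L,\qquad s_c=2\tau_1/\gamma_c,\qquad g_*=\max_{\gamma>0}g(\gamma).$$
The eigenvalue on $r$ is strictly the largest exactly when $\gamma<\gamma_c$. At such scales $g(\gamma)$ carries the factor $\kappa_1^2<e^{-s_c}$.

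### 2.2. The eigengap made by the noise

When $\gamma>\gamma_c$, the leading eigenspace of $\widetilde K_0(\gamma)$ is $W_2$, so its first eigengap vanishes. Sampling noise splits this multiple eigenvalue. Let $\ell_1\ge\ell_2$ be the two largest eigenvalues of the centered scatter matrix of class 2. We shall see that the splitting is about $2\kappa_2^2(\ell_1-\ell_2)/\gamma$. Its maximum over $\gamma$, attained at $\gamma=2\tau_2$, is
$$g_0=\frac{\ell_1-\ell_2}{e\,\tau_2}.$$
The rule (1) in effect compares $g_*$ with $g_0$.

As a toy example, take centered Gaussian classes with $n_1=n_2=3$, $d=10^4$, $\Sigma_1=I_d$ and $\Sigma_2=1.2I_d$. The squared norms have means $10\,000$ and $12\,000$ and standard deviations below $170$, so clustering is easy. Yet the leading-order formulas below give $g_*\approx2\times10^{-5}$, while the median of $g_0$ is about $9\times10^{-3}$.

## 3. Kernel PCA with an arbitrary radial kernel

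We use three conditions:

**(A-i)** $\mathrm{Var}(\|x-\mu_i\|^2\mid x\in\Pi_i)=O\{\mathrm{tr}(\Sigma_i^2)\}$ for $i\in\{1,2\}$.

**(A-ii)** $\mathrm{tr}(\Sigma_1^2)+(\mu_1-\mu_2)^\top(\Sigma_1+\Sigma_2)(\mu_1-\mu_2)=O(\rho^2)$ and $\rho/\Delta_\Sigma=o(1)$.

**(A-iii)** $\limsup_{d\to\infty}n_1\Delta_\mu/\Delta_\Sigma<1$.

Condition (A-i) is taken from [12] and holds for Gaussian populations. Condition (A-iii) describes the situation that calls for a nonlinear kernel: under (A-i) to (A-iii), the first linear PC fails by Proposition 2 of [12]. If (A-iii) holds and the $\Sigma_i$ have bounded eigenvalues, (A-ii) reduces to $\Delta_\Sigma/d^{1/2}\to\infty$. In general, (A-ii) implies $d_*\to\infty$.

**Theorem 1.** *Assume (A-i) to (A-iii) and $\Delta_\Sigma=o(d)$. For every fixed $c\in(0,1)$,*
$$\sup\{\mathrm{gap}(f):f\in\mathcal F,\ q(f)\ge c\}=\exp\Big[-\frac{2L\tau_1}{\Delta_\Sigma}\{1+o_P(1)\}\Big].$$
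*The same holds when the supremum is restricted to Gaussian kernels.*

The supremum allows the kernel to depend on the data and on the true labels. For instance, if $\Delta_\Sigma=d^b$ with $b<1$, every kernel in $\mathcal F$ whose first PC is correlated with the labels has an eigengap that is exponentially small in $d^{1-b}$.

## 4. Kernel PCA tuned by the eigengap

### 4.1. The threshold

For the negative results we need the noise to split the leading eigenvalue:

**(A-iv)** $\rho/(\ell_1-\ell_2)=O_P(1)$.

**Proposition 1.** *If $\Pi_2$ is Gaussian, (A-iv) holds for every sequence $\Sigma_2$.*

**Theorem 2.** *Assume (A-i) to (A-iii), and let*
$$\Delta_*=\frac{4L\tau_1}{\log d_*}.$$

(i) *If $\liminf_{d\to\infty}\Delta_\Sigma/\Delta_*>1$, then $q(\hat f)=1+o_P(1)$.*

(ii) *If $\limsup_{d\to\infty}\Delta_\Sigma/\Delta_*<1$ and (A-iv) holds, then $q(\hat f)=o_P(1)$.*

For spherical Gaussian classes with a common mean and $\Sigma_1=I_d$, we have $d_*=d$, and (3) gives the threshold stated in the abstract.

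The transition can be resolved further. Let $\mathrm{GOE}_p$ be the symmetric $p\times p$ matrix with independent $N(0,2)$ diagonal entries and $N(0,1)$ entries above the diagonal. Let $F_p$ be the distribution function of the difference between its two largest eigenvalues. For example, $F_2(z)=1-e^{-z^2/8}$.

**Theorem 3.** *Assume (A-i) to (A-iii). Assume also that $\Pi_2$ is Gaussian and $\lambda_{\max}(\Sigma_2)/\rho\to0$. For every fixed $c\in(0,1)$,*
$$\Pr\{q(\hat f)>c\}=F_{n_2-1}(T_d)+o(1),\qquad T_d=\eta_2Lh'(L)\,\frac{d_*^{1/2}e^{-s_c}}{s_c}.$$

The right side does not depend on $c$. Thus, even at the threshold, the first PC is asymptotically either parallel or orthogonal to $r$. The same formula gives the probability that the signs of its scores recover the partition.

### 4.2. Finite grids, eigenvalue ratios and further PC scores

Let $\gamma_*$ be the trace of the sample covariance matrix. The implementation in [12] uses the grid $\Gamma_0=\{\gamma_*^{j/5}:j=1,\dots,9\}$, and the authors suggest applying $k$-means to the first few PC scores.

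**Corollary 1.** *Assume (A-i) to (A-iv). Let $\hat\gamma$ maximize either $\mathrm{gap}(\gamma)$ or $\hat\lambda_1(\gamma)/\hat\lambda_2(\gamma)$ over a set $\Gamma$ containing $\gamma_*$. Suppose that $\limsup_{d\to\infty}\Delta_\Sigma/\Delta_*<1$, or that $\Gamma=\Gamma_0$ and $\Delta_\Sigma=o(d)$. Then*
$$\mathrm{dist}\{\hat u_i(\hat\gamma),W_2\}=o_P(1),\qquad i\in\{1,\dots,n_2-1\}.$$
*For each $p\le n_2-1$, with probability tending to one, the true partition does not minimize the 2-means criterion of the first $p$ PC scores.*

Under these assumptions, the grid $\Gamma_0$ therefore fails in the same way as the LPCA whenever $\Delta_\Sigma=o(d)$.

### 4.3. How to avoid the loss

The loss is due to the tuning rule. Consider instead
$$\tilde\gamma=\frac14\Big(\max_{j\ne j'}\|x_j-x_{j'}\|^2-\min_{j\ne j'}\|x_j-x_{j'}\|^2\Big),$$
and let $m=\max_{j,j'}\big|\|x_j-x_{j'}\|^2-\mathrm E\|x_j-x_{j'}\|^2\big|$.

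**Proposition 2.** *Let $n$ be fixed or growing, with $\eta_1$ and $\eta_2$ bounded away from zero. If $\Delta_\mu\le\Delta_\Sigma$ and $m=o_P(\Delta_\Sigma)$, then $q(\tilde\gamma)=1+o_P(1)$. These conditions hold in all the settings of Theorems 1 to 4.*

For fixed $n$, this is a data-driven instance of Theorem 2 of [12].

**Remark 1.** For $N_d(0,I_d)$ and $N_d\{0,(1+\Delta_\Sigma/d)I_d\}$, exchanging the labels of two observations changes the joint law by Kullback–Leibler divergence $O(\Delta_\Sigma^2/d)$. So no method recovers the partition with probability tending to one when $\Delta_\Sigma=O(d^{1/2})$. For fixed $n$, the scale $\tilde\gamma$ reaches this boundary, and the eigengap rule misses it by a factor of order $d^{1/2}/\log d$.

**Remark 2.** Theorem 1 also applies to $\tilde\gamma$. In computation one should therefore set the diagonal of $K(\tilde\gamma)$ to zero and rescale the other entries before centering. This leaves the eigenvectors unchanged.

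## 5. Growing sample sizes

We now consider the model
$$\Pi_1=N_d(0,I_d),\qquad \Pi_2=N_d\{0,(1+\Delta_\Sigma/d)I_d\},\qquad n=d^{a+o(1)},\tag{4}$$
with $\eta_1$ and $\eta_2$ bounded away from zero.

**Theorem 4.** *Assume (4), and fix $t\in(0,\infty)$.*

(i) *Let $0<a<3/13$ and $n_1\Delta_\Sigma(\log d)/d\to t$. Then, in probability, $q(\hat f)\to0$ if $t<24/(3-5a)$, and $q(\hat f)\to1$ if $t>24/(3-5a)$.*

(ii) *Let $3/13\le a<1/3$ and $n_1\Delta_\Sigma(\log d)/d\to t$. Then, in probability, $q(\hat f)\to0$ if $t\le1$, and $q(\hat f)\to1$ if $t>4/(1-3a)$.*

(iii) *Let $1/3<a<1$ and $\eta_1\eta_2n^{1/2}\Delta_\Sigma^2/(4d^{3/2})\to t$. Then*
$$q(\hat f)=1-\frac1{(1+2t)^2}+o_P(1).$$

The constant in (i) reflects the spacing of order $n^{-1/6}$ at the spectral edge of the GOE. In (iii) the transition is continuous and occurs at the order $d^{3/4}n^{-1/4}$. At $n\asymp d$ this order meets the scale $d^{1/2}$ of [5]. For every $a\in(0,1)\setminus\{1/3\}$, the eigengap rule is thus inconsistent at separations that exceed, by a power of $d$, those at which $\tilde\gamma$ succeeds.

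## 6. Conclusion

When the classes differ mainly in spread and $\Delta_\Sigma=o(d)$, informative radial kernels have very small eigengaps at fixed sample sizes. The eigengap rule then prefers a gap made by noise, unless $\Delta_\Sigma$ reaches $4L\tau_1/\log d_*$. Neither a finer search nor a larger family in $\mathcal F$ lowers this threshold, whereas a scale based on the range of the squared distances removes it.

We have not determined the sharp constant for $3/13\le a<1/3$, or the behavior at $a=1/3$. The polynomial kernel and the $L_1$ Laplace kernel lie outside $\mathcal F$ and are not covered.

## Appendix A. Deterministic framework

For matrices, $\|\cdot\|$ is the operator norm. Put
$$Q(\gamma)=K_0(\gamma)-\widetilde K_0(\gamma),\qquad B=P(X^\top X-\mathrm EX^\top X)P.$$
The subscript $22$ denotes compression to $W_2$. The two largest eigenvalues of $B_{22}$ are $\ell_1-\tau_2$ and $\ell_2-\tau_2$. Let $v_1,v_2\in W_2$ be corresponding orthonormal eigenvectors.

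**Lemma 1.** *Let $f\in\mathcal F$ and $u=\hat u_1(f)$. Choose a unit vector $v\in\mathrm{span}(v_1,v_2)$ orthogonal to $u$, and put $\phi(\gamma)=u^\top K_0(\gamma)u-v^\top K_0(\gamma)v$. Then*
$$\mathrm{gap}(f)\le\sup_{\gamma>0}\phi(\gamma),\qquad \phi(\gamma)\le q(f)g(\gamma)+2\|Q(\gamma)\|.\tag{A.1}$$
*For Gaussian kernels,*
$$|\mathrm{gap}(\gamma)-\max\{g(\gamma),0\}|\le2\|Q(\gamma)\|,\qquad q(\gamma)\ge1-\frac{4\|Q(\gamma)\|}{g(\gamma)}\ \text{ if }g(\gamma)>0.\tag{A.2}$$

**Proof.** Since $v\perp u$, we have $\hat\lambda_2(f)\ge v^\top K_0(f)v$. Thus $\mathrm{gap}(f)\le\int\phi\,d\nu$, where $\phi(\infty)=\lim_{\gamma\to\infty}\phi(\gamma)=0$. As $\kappa_1\ge\kappa_2$,
$$u^\top\widetilde K_0(\gamma)u\le1-\kappa_2^2+q(f)g(\gamma),\qquad v^\top\widetilde K_0(\gamma)v=1-\kappa_2^2 .$$
This gives (A.1). The first bound in (A.2) is Weyl's inequality, because $\dim W_2\ge2$. Combining it with $\mathrm{gap}(\gamma)\le\phi(\gamma)$ gives the second. $\square$

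**Lemma 2.** *Suppose that $\theta\le1$ and $m\le\Delta_\Sigma$. Let $\psi=e^{-(2\tau_1-m)/\gamma}$. For every $\gamma>0$,*
$$\|K(\gamma)-I_n\|\le n\psi,\qquad \|Q(\gamma)\|\le nm\psi/\gamma,\tag{A.3}$$
$$\Big\|Q(\gamma)-\frac{2\kappa_1^2}{\gamma}B\Big\|\le\frac{3nm\Delta_\Sigma\psi}{\gamma^2},\qquad \Big\|Q_{22}(\gamma)-\frac{2\kappa_2^2}{\gamma}B_{22}\Big\|\le\frac{nm^2\psi}{\gamma^2}.\tag{A.4}$$

**Proof.** Let $\zeta_{jj'}=\|x_j-x_{j'}\|^2-\mathrm E\|x_j-x_{j'}\|^2$. Then $P(\zeta_{jj'})P=-2B$. Before centering, $Q(\gamma)$ has zero diagonal and off-diagonal entries $k_{jj'}(e^{-\zeta_{jj'}/\gamma}-1)$, where $k_{jj'}>0$ and
$$0\le\kappa_1^2-k_{jj'}\le2\kappa_1^2\Delta_\Sigma/\gamma.$$
Within class 2, $k_{jj'}=\kappa_2^2$. Apply $|e^{-z}-1|\le|z|e^{|z|}$ and $|e^{-z}-1+z|\le z^2e^{|z|}$, and bound each operator norm by $n$ times the largest absolute entry. $\square$

We next assume that $n_1\theta<1$ and that, for a constant $c_0>0$,
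$$\eta_2\ge c_0,\qquad nL\le1/c_0,\qquad h(x)\le-c_0x(1-x/L)\quad\text{on }[0,L].\tag{A.5}$$
For fixed $n$, this follows from (A-iii) for large $d$. Indeed, $\theta$ ranges over a compact subset of $[0,1/n_1)$, and $h(x)/\{x(L-x)\}$ extends to a negative continuous function of $(\theta,x)$ for $0\le x\le L$.

For model (4), (A.5) follows from (3). There $1\le(n_1-1)L\le2$ and $h(x)\le-(n_1-1)x(L-x)/2$ on $[0,L]$.

Define
$$\varepsilon=\frac{\|B\|+m}{\Delta_\Sigma},\qquad R=\frac{\varepsilon^2L}{s_c}+\varepsilon Le^{-s_c/2}.$$

**Lemma 3.** *Assume (A.5). There are $\varepsilon_0,C>0$, depending only on $c_0$, such that the following hold when $\varepsilon\le\varepsilon_0$ and $s_c\ge5$.*

(a) *For $\gamma\ge2\gamma_c$, we have $|\mathrm{gap}(\gamma)-2\kappa_2^2(\ell_1-\ell_2)/\gamma|\le CR$, and $\mathrm{dist}\{\hat u_i(\gamma),W_2\}\le C\varepsilon$ for $i\le n_2-1$. For $\gamma\le2\gamma_c$, we have $\mathrm{gap}(\gamma)\le g_*+CR$.*

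(b) *$\sup_\gamma\mathrm{gap}(\gamma)\ge\max(g_0,g_*)-CR$.*

(c) *Every $f\in\mathcal F$ satisfies $\mathrm{gap}(f)\le\max\{g_0,q(f)g_*\}+CR$. If $q(f)\ge C\varepsilon$, then $\mathrm{gap}(f)\le q(f)g_*+CR$.*

(d) *Every $f\in\mathcal F$ with $q(f)>0$ satisfies $\mathrm{gap}(f)\le6n\exp[-s_c\{1-C\varepsilon/q(f)\}]$.*

**Proof.** Let $y=\gamma_c/\gamma$. Then $\Delta_\Sigma/\gamma=Ly$, $\kappa_1^2=e^{-s_cy}$ and $m/\gamma\le\varepsilon Ly$. Take $\varepsilon_0\le1/2$, so that $\varepsilon L\le1$. From (A.4) and $nL\le1/c_0$,
$$\|Q(\gamma)\|\le C\varepsilon Ly(1+y)e^{-(s_c-\varepsilon L)y}.\tag{A.6}$$
The right side decreases on $y\ge1/2$. Hence
$$\|Q(\gamma)\|\le CR\qquad(y\ge1/2).\tag{A.7}$$
With (A.2), this proves the last claim of (a).

Now let $y\le1/2$, and put $\omega=\min\{-g(\gamma),\kappa_1^2-\kappa_2^2\}$. This is the distance from the eigenvalue of $\widetilde K_0(\gamma)$ on $W_2$ to its other eigenvalues, all of which are smaller. By (A.5), $\omega\ge cLye^{-s_cy}$ with $c>0$ depending only on $c_0$. Thus $\|Q\|/\omega\le C\varepsilon\le1/4$ for small $\varepsilon_0$.

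We use a standard quadratic perturbation bound (cf. [11]). Write $\lambda_i(\cdot)$ for the $i$th largest eigenvalue, and let $i\in\{1,2\}$. Take a unit vector $w\in1_n^\perp$, orthogonal to the first eigenvector of $Q_{22}$ if $i=2$. With $z=\mathrm{dist}(w,W_2)$,
$$w^\top K_0w-(1-\kappa_2^2)\le\lambda_i(Q_{22})+2\|Q\|z-(\omega-2\|Q\|)z^2\le\lambda_i(Q_{22})+2\|Q\|^2/\omega .$$
The min–max principle gives an upper bound for $\hat\lambda_i(\gamma)$, and interlacing gives $\hat\lambda_i(\gamma)\ge1-\kappa_2^2+\lambda_i(Q_{22})$. Both $\|Q\|^2/\omega$ and the second error in (A.4) are at most $C\varepsilon^2Lye^{-s_cy}\le CR$. Therefore
$$\big|\hat\lambda_i(\gamma)-(1-\kappa_2^2)-2\kappa_2^2(\ell_i-\tau_2)/\gamma\big|\le CR,\qquad i\in\{1,2\}.\tag{A.8}$$
For $i\le n_2-1$, Weyl's inequality gives $\hat\lambda_i(\gamma)\ge1-\kappa_2^2-\|Q\|$. Projecting the eigenvalue equation onto $W_2^\perp$ yields
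$$\mathrm{dist}(\hat u_i,W_2)\le\|Q\|/(\omega-\|Q\|)\le C\varepsilon.$$
This proves (a).

For (b), apply (a) at $\gamma=2\tau_2$, where $y\le1/s_c$. Then apply (A.2) and (A.7) at the maximizer of $g$, where $y>1$.

For (c), we bound $\phi$ in Lemma 1. If $y\ge1/2$, then $\phi(\gamma)\le q(f)g_*+CR$ by (A.1) and (A.7). If $y\le1/2$, then (A.4) and the choice of $v$ give
$$v^\top K_0(\gamma)v\ge1-\kappa_2^2+2\kappa_2^2(\ell_2-\tau_2)/\gamma-CR.$$
Hence $\phi(\gamma)\le g_0+CR$ by (A.8). This proves the first claim. For $y\le1$, (A.1), (A.5) and (A.6) also give
$$\phi(\gamma)\le Lye^{-s_cy}\{-c_0^2q(f)(1-y)+C'\varepsilon\}.\tag{A.9}$$
This is nonpositive on $y\le1/2$ when $q(f)\ge2C'\varepsilon/c_0^2$, which proves the second claim.

For (d), put $y_0=1-C'\varepsilon/\{c_0^2q(f)\}$. If $y_0\le0$, use $\mathrm{gap}(f)\le n$. Otherwise (A.9) gives $\phi\le0$ for $y\le y_0$. For $y\ge y_0$, (A.3) gives
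$$\phi(\gamma)\le2\|K(\gamma)-I_n\|\le2ne^{-(s_c-1)y_0}\le6ne^{-s_cy_0}.\qquad\square$$

## Appendix B. Proofs

We first record some estimates for fixed $n$ under (A-i) to (A-iii). Each $\zeta_{jj'}$ is a sum of centered squared norms, an inner product of independent centered vectors, and a term linear in $\mu_1-\mu_2$. All have variance $O(\rho^2)$. Hence
$$m+\|B\|=O_P(\rho),\qquad \varepsilon=o_P(1),\qquad \varepsilon L/s_c=O_P(d_*^{-1/2}).\tag{B.1}$$
Suppose that $s_c\to\infty$, and put $y=1+z/s_c$ with $z\ge0$. The function $s_ch(Ly)$ is bounded by $Cz$ and equals $Lh'(L)z+o(1)$ locally uniformly in $z$. Since $\max_zze^{-z}=1/e$, we obtain, with $\xi=(\ell_1-\ell_2)/\rho$,
$$ed_*^{1/2}g_*=T_d\{1+o(1)\},\qquad ed_*^{1/2}g_0=\xi,\qquad d_*^{1/2}R=o_P(1).\tag{B.2}$$

**Proof of Theorem 1.** Here $s_c\to\infty$. The upper bound is Lemma 3(d). For the lower bound, fix $y>1$ and take $\gamma=\gamma_c/y$. Then $g(\gamma)\ge c_ye^{-s_cy}$ for some $c_y>0$, while $\|Q(\gamma)\|=o_P(e^{-s_cy})$ by (A.6). From (A.2), $q(\gamma)=1+o_P(1)$ and $\mathrm{gap}(\gamma)=g(\gamma)\{1+o_P(1)\}$. Letting $y\downarrow1$ completes the proof. $\square$

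**Proof of Proposition 1.** Let $\lambda_{21}\ge\lambda_{22}\ge\cdots$ be the eigenvalues of $\Sigma_2$. The compression of $X^\top X$ to $W_2$ is distributed as $G=\sum_k\lambda_{2k}w_kw_k^\top$, with independent $w_k\sim N(0,I_{n_2-1})$. By passing to subsequences, it suffices to treat two cases.

If $\lambda_{21}/\rho\to0$, Lindeberg's theorem shows that $(G-\tau_2I)/\rho$ converges in law to $\mathrm{GOE}_{n_2-1}$. So $\xi$ has the limit law $F_{n_2-1}$, which is continuous and vanishes at zero.

If $\lambda_{21}/\rho$ is bounded away from zero, let $G'=G-\lambda_{21}w_1w_1^\top$, with first unit eigenvector $v$. Then $\ell_1\ge\lambda_1(G')+\lambda_{21}(v^\top w_1)^2$, and $\ell_2\le\lambda_1(G')$ by interlacing. Since $(v^\top w_1)^2\sim\chi_1^2$, (A-iv) follows. $\square$

**Proof of Theorem 2.** Note that $\Delta_\Sigma/\Delta_*=(\log d_*)/(2s_c)$.

In case (i), $d_*^{1/2}g_*\to\infty$. Along subsequences with $s_c\to\infty$, this follows from (B.2). Along those with $s_c$ bounded, $g(\gamma_c/2)$ is bounded away from zero. When $m\le\min(\tau_1,\Delta_\Sigma)$, (A.3) gives $\sup_\gamma\|Q(\gamma)\|\le nm/\tau_1$, which is $o_P(g_*)$. Now (1), (A.1) and (A.2) give
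$$g_*\{1-o_P(1)\}\le\mathrm{gap}(\hat f)\le q(\hat f)g_*+o_P(g_*).$$

In case (ii), $s_c\to\infty$ and $T_d\to0$. By (B.2) and (A-iv), $g_*+R=o_P(g_0)$. Lemma 3(b) gives $\mathrm{gap}(\hat f)\ge g_0\{1-o_P(1)\}$. By Lemma 3(c), $q(\hat f)<C\varepsilon$ with probability tending to one. $\square$

**Proof of Theorem 3.** Along subsequences with $s_c$ bounded, $T_d\to\infty$ and Theorem 2(i) applies. So assume $s_c\to\infty$. By Proposition 1 and (B.2), $R=o_P(g_0)$.

Fix $\alpha>0$ and apply Lemma 3(b) and (c). Outside an event of vanishing probability, $g_*>e^\alpha g_0$ implies $q(\hat f)>c$, and $g_*<e^{-\alpha}g_0$ implies $q(\hat f)<c$. Moreover, $g_*/g_0=T_d\{1+o(1)\}/\xi$. By the proof of Proposition 1, the distribution function of $\log\xi$ converges uniformly to $z\mapsto F_{n_2-1}(e^z)$, which is uniformly continuous. Letting $\alpha\downarrow0$ gives the result. $\square$

**Proof of Corollary 1.** In both cases $s_c\to\infty$, and
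$$\gamma_*=\frac1{n(n-1)}\sum_{j<j'}\|x_j-x_{j'}\|^2=\tau_2\{1+o_P(1)\}.$$
Lemma 3(a) gives $\mathrm{gap}(\gamma_*)=(2/e)g_0\{1+o_P(1)\}$.

We claim that $\mathrm{gap}(\gamma)=o_P(g_0)$ uniformly over the candidates $\gamma\le2\gamma_c$. In the first case, this follows from Lemma 3(a) and $g_*+R=o_P(g_0)$. In the second, with probability tending to one these candidates are at most $\gamma_*^{4/5}$. By (A.3) their gaps are $O\{\exp(-cd^{1/5})\}$ for some $c>0$, whereas $g_0\ge\xi d^{-1/2}/e$.

By (A.3), $\hat\lambda_2(\gamma)=1+o_P(1)$ uniformly over $\gamma\le2\gamma_c$. Also $\hat\lambda_2(\gamma_*)\le n$. So under either criterion, $\hat\gamma>2\gamma_c$ with probability tending to one, and Lemma 3(a) gives the first assertion.

For a partition with unit contrast vector $r'$, the between-cluster sum of squares is $n\sum_{i\le p}(\hat u_i^\top r')^2$. This is $o_P(1)$ for the true partition. It is at least one for the partition that isolates a largest absolute entry of $\hat u_1$. $\square$

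**Proof of Proposition 2.** The expected squared distances range from $2\tau_1$ to $2\tau_2$. Hence $x=\Delta_\Sigma/\tilde\gamma=2+o_P(1)$. For $x\ge1.9$ and $n_1\ge2$,
$$h(x)\ge(1-e^{-x})\{n_1-1-(n_1+1)e^{-x}\}\ge n_1/5.$$
Thus $g(\tilde\gamma)\ge\eta_1\eta_2n\kappa_1^2/5$ with probability tending to one. By (A.3), $\|Q(\tilde\gamma)\|=o_P(n\kappa_1^2)$, and (A.2) gives the result. The condition on $m$ follows from (B.1) for fixed $n$, and from (B.3) below for Theorem 4. $\square$

**Proof of Theorem 4.** We use four published facts. Here $Z$ is a $d\times p$ standard Gaussian matrix.

* **(F1)** All singular values of $Z$ lie within $\sqrt p+z$ of $\sqrt d$, with probability at least $1-2e^{-z^2/2}$, for $p\le d$ [6].
* **(F2)** If $p^3/d\to0$, the total variation distance between $Z^\top Z$ and $dI_p+\sqrt d\,\mathrm{GOE}_p$ tends to zero [4, 8].
* **(F3)** As $p\to\infty$, $p^{1/6}\{\lambda_1(\mathrm{GOE}_p)-\lambda_2(\mathrm{GOE}_p)\}$ converges in law to an almost surely positive finite variable [13].
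* **(F4)** Let $p\to\infty$, $p/d\to0$ and $H=(Z^\top Z-dI_p)/\sqrt{pd}$. The spectral distribution of $H$ tends to the semicircle law on $[-2,2]$ [2], and its extreme eigenvalues tend to $\pm2$ by (F1). As $H$ is orthogonally invariant, Theorem 2.1 of [3] gives $\lambda_1(H+zvv^\top)\to\Lambda(z)$ in probability, for deterministic unit vectors $v$ and fixed $z\ge0$. Here $\Lambda(z)=2$ for $z\le1$ and $\Lambda(z)=z+1/z$ for $z>1$.

Chi-squared tail bounds and (F1) give
$$m=O_P(\sqrt{d\log d}),\qquad \|B\|=O_P(\sqrt{nd}).\tag{B.3}$$

*Parts (i) and (ii).* We have $L\sim2/n_1$, $s_c\sim(4/t)\log d$ and $\varepsilon\le d^{(3a-1)/2+o_P(1)}$. So Lemma 3 applies with probability tending to one.

By (3), $h(Ly)\le2Ly(y-1)$ for $y\ge1$, and this order is attained at $y=1+1/s_c$. Hence $g_*\asymp Le^{-s_c}/s_c$. Applying (F2) and (F3) with $p=n_2-1$, we obtain
$$g_*=d^{-a-4/t+o(1)},\qquad g_0=d^{-1/2-a/6+o_P(1)},\qquad R\le d^{o_P(1)}\big\{d^{2a-1}+(d^{2a-1}g_*)^{1/2}\big\}.$$
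Comparing exponents shows that, by a power of $d$,

* $g_*$ dominates $g_0$ if $t>24/(3-5a)$, and $g_0$ dominates $g_*$ if $t<24/(3-5a)$;
* $g_*$ dominates $d^{2a-1}$ if $t>4/(1-3a)$;
* $g_0$ dominates $d^{2a-1}$ if $a<3/13$.

Also, $24/(3-5a)>4/(1-3a)$ exactly when $a<3/13$. Thus $g_0+R=o_P(g_*)$ in both success cases, and Lemma 3(b) and (c) give $q(\hat f)\to1$. In the failure case of (i), $g_*+R=o_P(g_0)$, and the same statements give $q(\hat f)\to0$.

It remains to prove failure in (ii). On $1_n^\perp$, the matrix $G=PX^\top XP$ is Wishart with $d$ degrees of freedom and a scale matrix that is at least the identity. Condition on its eigenvectors and on all eigenvalues except the largest. The density of $\lambda_1(G)$ on $(\lambda_2(G),\infty)$ is then an increasing function times $e^{-c\lambda}$, with $0<c\le1/2$. Comparison with the exponential law gives
$$\Pr\{\lambda_1(G)-\lambda_2(G)\le z\}\le z/2.$$
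An entrywise expansion at $\gamma=d^3$ gives $\|K_0(d^3)-2G/d^3\|=O_P(n/d^4)$. Therefore $\mathrm{gap}(\hat f)\ge d^{-3}/\log d$ with probability tending to one. By Lemma 3(d), kernels with $q(f)$ bounded away from zero have $\mathrm{gap}(f)\le d^{a-4/t+o_P(1)}$. For $t\le1$ we have $a-4/t<-3$, so $q(\hat f)\to0$.

*Part (iii).* Let $s=2d/\gamma$ and $x=s\Delta_\Sigma/(2d)$. Let $D$ be the diagonal indicator matrix of class 2. Then
$$\widetilde K_0(\gamma)=(1-e^{-s})P+e^{-s}\big\{(1-e^{-x})^2n\eta_1\eta_2\,rr^\top+(1-e^{-2x})PDP\big\}.$$
Since $\Delta_\Sigma=d^{(3-a)/4+o(1)}$ and $1/3<a<1$, the quantities
$$\Delta_\Sigma/d,\qquad \Delta_\Sigma/\sqrt{nd},\qquad m/\Delta_\Sigma,\qquad \sqrt n\,m\Delta_\Sigma/d^{3/2}$$
are all $o_P(1)$. Standardizing the columns of $X$ gives $\|B/\sqrt{nd}-H\|=o_P(1)$ on $1_n^\perp$, with $H$ as in (F4) and $p=n-1$. By (A.4),
$$\sup_{s>0}\big\|\sqrt{d/n}\,\{K_0(\gamma)-(1-e^{-s})P\}-se^{-s}(H+ts\,rr^\top)\big\|=o_P(1),$$
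because every error term is at most $o_P(1)(1+s^3)e^{-s/2}$.

For a nonconstant $f\in\mathcal F$, put $w=\int se^{-s}d\nu$ and $\bar s=w^{-1}\int s^2e^{-s}d\nu$. Up to a multiple of $P$, and uniformly in $f$,
$$\sqrt{d/n}\,K_0(f)=w(H+t\bar s\,rr^\top)+o_P(1).\tag{B.4}$$
Apply Jensen's inequality to the convex function $e^s/s$ under the probability measure $w^{-1}se^{-s}d\nu$. This gives $w\le\bar se^{-\bar s}$, with equality for Gaussian kernels.

The function $\Lambda_d(z)=\lambda_1(H+zrr^\top)$ is 1-Lipschitz, so it converges to $\Lambda$ locally uniformly in probability. Also $|\Lambda_d-\Lambda|\le\|H\|+2$ everywhere, and $w\to0$ as $\bar s\to\infty$. The second eigenvalue of $H+zrr^\top$ lies between $\lambda_2(H)$ and $\lambda_1(H)$, which both tend to $2$. Hence, uniformly in $f$,
$$\sqrt{d/n}\,\mathrm{gap}(f)=w\{\Lambda(t\bar s)-2\}+o_P(1),\qquad w\{\Lambda(t\bar s)-2\}\le t^{-1}e^{-\bar s}(t\bar s-1)_+^2 .$$
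The last bound is attained by Gaussian kernels, and its unique maximizer is $\bar s=2+1/t$. Thus, for $\hat f$, we have $t\bar s\to z_0=1+2t$ in probability, and $w$ is bounded away from zero with probability tending to one.

Finally, use $\hat u_1(\hat f)$ as a test vector. By (B.4), for each fixed $z>0$,
$$\Lambda(z)\ge\Lambda(z_0)+(z-z_0)q(\hat f)+o_P(1).$$
Letting $z$ approach $z_0$ from both sides gives $q(\hat f)\to\Lambda'(z_0)=1-(1+2t)^{-2}$ in probability. $\square$
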